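\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\QB}{\mathbb{Q}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\FM}{\mathcal{F}}
\newcommand{\GM}{\mathcal{G}}
\newcommand{\HM}{\mathcal{H}}
\newcommand{\NM}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Communication Cost of Confidence Intervals\\ in Heterogeneous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning, plug-in confidence intervals attain the oracle length but make every client upload $d\times d$ matrices. Random scaling sends no matrices but gives longer intervals. We determine the whole trade-off between length and communication. Suppose that the Hessians and gradient covariances of $K$ well-conditioned clients differ by at most $\zeta$, and that the point estimate is free. Over point-to-point links, valid intervals for all $d$ coordinates with expected length within a factor $1+\eps$ of the oracle cost
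\[
\Theta\Big(d\log\frac1\eps+Kd\log\Big(1+\frac{\zeta^2}{K\eps}\Big)+Kd^2\log\Big(1+\frac{\zeta^4}{Kd\eps}\Big)\Big)
\]
bits. With a broadcast channel, $\zeta^4/\eps$ is replaced by $\min\{\zeta^4/\eps,\sqrt{d\zeta^4/\eps}\}$, which can save a factor $\sqrt K$. Both formulas are tight up to constants in all four parameters. The lower bounds allow unlimited interaction and hold for Gaussian linear regression. The protocols also apply to Local SGD with general smooth losses.
\end{abstract}

\section{Introduction}

\textit{Federated learning} fits one model to data that stay on many clients~\cite{mcmahan}. With $K$ equally weighted clients, the target is
\[
x^*=\arg\min_{x\in\RB^d}\ \frac1K\sum_{k=1}^K f_k(x),\qquad f_k(x)=\EB_{\xi_k\sim\mathcal D_k}f_k(x;\xi_k).
\]
The distributions $\mathcal D_k$ may differ, and communication is the scarce resource.

Li, Liang, Chang and Zhang~\cite{llcz} proved that averaged Local SGD is asymptotically normal, and observed that heterogeneity adds no term to its limiting covariance. They gave two kinds of confidence intervals. The \textit{plug-in} interval has the oracle length asymptotically, but each client must send order $d^2$ numbers. The \textit{random scaling} interval uses only the iterates that the server already holds, but it is longer, by about $30\%$ in their linear regression experiment with one local step.

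This comparison leaves three questions:
(i) how much communication is needed for intervals of nearly oracle length;
(ii) whether heterogeneity is as harmless for this cost as it is for the limit law;
(iii) whether the server can lower the cost by talking back to the clients.

In this paper we answer all three up to constant factors. The optimal cost is a sum of three terms, which correspond to the orders zero, one and two of an expansion in the heterogeneity. For identical clients, an excess length $\eps$ costs $\Theta(d\log(1/\eps))$ bits. For two clients at constant distance it costs $\Theta(d/\eps)$ bits, until that number reaches $d^2$. Heterogeneity therefore makes inference exponentially more expensive per coordinate, even after estimation has been paid for.

With many clients, the answer depends on the network. At constant heterogeneity, the $Kd^2$ cost of the plug-in method is necessary over point-to-point links as soon as $\eps\lesssim1/(Kd)$. With a broadcast channel, the corresponding threshold is $\eps\lesssim1/(K^2d)$, and a new regime of cost $d^{3/2}/\sqrt\eps$ appears before it.

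The lower bounds rest on two facts. A valid interval that is short on average must reveal the standard error through its length. The standard errors in turn contain inner products between rows held by different clients, and a short conversation leaves these uncertain. The matching protocols compute exactly unbiased estimates of the variances from quantized matrix--vector products.

Section~\ref{sec:problem} defines the communication models and discusses earlier work. Section~\ref{sec:est} gives the cost of estimating the variances, and Section~\ref{sec:inf} the cost of confidence intervals. Section~\ref{sec:con} lists limitations and open problems. The proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

Let $G_k=\nabla^2f_k(x^*)$ and $S_k=\Cov(\nabla f_k(x^*;\xi_k))$, and put
\[
G=\frac1K\sum_kG_k,\qquad \bar S=\frac1K\sum_kS_k,\qquad V=G^{-1},\qquad \Sigma=V\bar SV.
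\]
Let $\bar x_{t_m}$ be the synchronized iterate of Local SGD after $m$ rounds and $t_m$ local steps, and let $\widehat x_T=T^{-1}\sum_{m\le T}\bar x_{t_m}$. Theorem~3.1 of~\cite{llcz} states that, under Assumptions 3.1--3.4 of that paper,
\begin{equation}\label{eq:clt}
\EB\|\bar x_{t_m}-x^*\|^2\to0
\qquad\text{and}\qquad
\sqrt{Kt_T/\nu}\,(\widehat x_T-x^*)\overset{d}{\to}\NM(0,\Sigma),
\end{equation}
where $\nu\ge1$ is a known function of the schedule. Intervals for the coordinates thus involve the numbers $\Sigma_{jj}$. Client $k$ can estimate $(G_k,S_k)$ on its own, and hence also $V_k=G_k^{-1}$ and $\Sigma_k=V_kS_kV_k$. The difficulty is that $\Sigma$ is a nonlinear function of all $K$ pairs.

Matrix norms are operator norms unless marked $F$, and logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the conditioning bound $\kappa$ below and, for intervals, on the level $\alpha$.

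\subsection{Communication Protocols}

All parties see public coins $W$, and the clients also have private coins. Given $W$, a protocol is a binary tree. Each inner node names a client and says whether that client sends the next bit to the server or receives it. The server's bits are determined by $W$ and the earlier bits. Each leaf carries the server's output. We write $\Pi$ for the transcript and $\Pi_k$ for the list of bits, with their directions, on the link of client $k$.

\begin{itemize}
\item In the \textit{broadcast} (blackboard) model, a client's bit may depend on its input, its private coins, $W$ and all earlier bits. A server with a broadcast downlink simulates this at twice the cost.
\item In the \textit{point-to-point} (coordinator) model, the bit of client $k$ may depend on earlier bits only through $\Pi_k$. This includes all protocols in which clients only upload.
\end{itemize}

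The \textit{cost} of a protocol is the supremum over inputs of the expected number of bits. The number of rounds is not restricted. Every point-to-point protocol is also a broadcast protocol.

\subsection{Related Work}

The two methods of~\cite{llcz} adapt the plug-in estimator of~\cite{chen} and the random scaling of~\cite{lee}. Later work treats decentralized networks~\cite{gu}, Gaussian approximation rates~\cite{bonnerjee} and the multiplier bootstrap~\cite{levin}. Surrogate likelihoods offer another route~\cite{jordan,duan}. These papers prove that particular procedures are valid.

The closest optimality result for intervals is that of He and Lam~\cite{he}. For a fixed number of runs of a black-box estimator, they show that batching and related Student intervals are asymptotically shortest among homogeneous unbiased intervals. Batching needs order $1/\eps$ runs to reach excess length $\eps$, which here means at least order $Kd/\eps$ transmitted numbers. Our lower bounds cover arbitrary protocols and intervals. Our protocols never use more than $O(d/\eps)$ bits in total, whatever $K$ is.

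Bit lower bounds for point estimation appear in~\cite{duchi,braverman}, and for optimization in~\cite{vempala,alistarh}. They do not apply once the point estimate is free. Communication bounds are also known for statistics of a product of two matrices~\cite{woodruff} and for covariance estimation with split features~\cite{tan}. We know of no earlier characterization of the cost of $\diag(\Sigma)$, even for two clients.

Several of our tools are known. The fact that an inner product cannot concentrate on a large rectangle underlies the Gap-Hamming lower bound~\cite{chakrabarti,vidick}; see~\cite{hadar} for an information-theoretic treatment of that bound. Our protocols use the random-sign diagonal estimator~\cite{bekas}, a randomly truncated Neumann series~\cite{forsythe}, and lattice quantization with side information~\cite{davies}. The bias of averaged inverses is familiar from distributed Newton methods~\cite{derezinski}. Our square-root regime comes from cancelling first-order errors, as in cross-fitting~\cite{newey}. Gopalan et al.~\cite{gopalan} use such a cancellation to gain a square root in a two-party scalar estimation problem, and prove it optimal through the variance on large rectangles. Hutch++~\cite{meyer} obtains a similar gain for the trace by other means.

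\section{Variance Estimation in Federated Learning}\label{sec:est}

In this section the input of client $k$ is the pair $(G_k,S_k)$, and the server must estimate $\diag(\Sigma)$.

\begin{asmp}[Conditioning and heterogeneity]\label{asmp:main}
For known constants $\kappa\ge2$ and $\zeta\in[0,\kappa]$, the symmetric matrices $G_k$ and $S_k$ have eigenvalues in $[\kappa^{-1},\kappa]$, and
\[
\|G_k-G_l\|\le\zeta,\qquad\|S_k-S_l\|\le\zeta\qquad\text{for all }k,l.
\]
\end{asmp}

The bound on the Hessians is the usual similarity condition of distributed optimization~\cite{arjevani}. The value $\zeta=\kappa$ imposes no similarity at all. No common center of the matrices is known in advance.

Define $\Lambda(N,u)=N\log(1+u/N)$. This function increases in both arguments and satisfies $\Lambda(aN,au)=a\Lambda(N,u)$. Hence multiplying either argument by a constant changes it by at most a constant factor. Also $\Lambda(N,u)\le u$, and $\Lambda(N,u)\ge u\log2$ for $u\le N$. With $\tau=\zeta^4/\eps$, set
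\begin{align*}
\Psi_{\rm pp}&=d\big[\log(1/\eps)+\Lambda(K,\zeta^2/\eps)+\Lambda(Kd,\tau)\big],\\
\Psi_{\rm bc}&=d\big[\log(1/\eps)+\Lambda(K,\zeta^2/\eps)+\Lambda(Kd,\min\{\tau,\sqrt{d\tau}\})\big].
\end{align*}
Below, $\Psi$ means $\Psi_{\rm pp}$ in the point-to-point model and $\Psi_{\rm bc}$ in the broadcast model.

\begin{thm}[Cost of the variances]\label{thm:var}
There is $\eps_0=\eps_0(\kappa)>0$ such that the following holds in both models, for all $K\ge2$, $d\ge1$, $\zeta\in[0,\kappa]$ and $0<\eps\le\eps_0$, over the inputs that satisfy Assumption~\ref{asmp:main}.
\begin{enumerate}
\item[(i)] Some protocol of cost at most $C\Psi$ outputs $\widehat s\in\RB^d$ with $\EB\widehat s_j=\Sigma_{jj}$ and $\Var(\widehat s_j)\le\eps$ for every $j$ and every input.
\item[(ii)] Any protocol with $\EB(\widehat s_j-\Sigma_{jj})^2\le\eps$ for every $j$ and every input has cost at least $c\Psi$. This remains true under the promise $S_k=G_k$, for which $\Sigma=G^{-1}$.
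\end{enumerate}
\end{thm}

\begin{table}[t]
\caption{Order of the third term of $\Psi$, in bits, as a function of $\tau=\zeta^4/\eps$.}\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Range & Point-to-point & Broadcast\\
\midrule
$\tau\le d$ & $d\tau$ & $d\tau$\\
$d\le\tau\le Kd$ & $d\tau$ & $d^{3/2}\sqrt\tau$\\
$Kd\le\tau\le K^2d$ & $Kd^2\log(1+\tau/(Kd))$ & $d^{3/2}\sqrt\tau$\\
$\tau\ge K^2d$ & $Kd^2\log(1+\tau/(Kd))$ & $Kd^2\log(1+\tau/(K^2d))$\\
\bottomrule
\end{tabular}
\end{table}

The first term of $\Psi$ pays for writing down the answer. The second pays for averaging the clients' own variances. The third, shown in Table~\ref{tab}, pays for the error of that average,
\begin{equation}\label{eq:R}
R=\frac1K\sum_k\Sigma_k-\Sigma .
\end{equation}
This matrix has norm $O(\zeta^2)$, but it involves products of matrices held by different clients. Higher orders in $\zeta$ cost nothing more.

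The two models can differ polynomially. For $\zeta=1$, $K=d$ and $\eps=d^{-2}$, the cost is $\Theta(d^3)$ over point-to-point links and $\Theta(d^{5/2})$ with broadcast. The reason is that a client must know roughly what $V$ is in order to tell which features of its own matrices matter. A broadcast delivers this knowledge once for everyone.

Algorithm~\ref{alg} outlines the protocol. Client~1 acts as a \textit{leader}, and the server relays its messages. A \textit{sketch} is an unbiased random estimate of a matrix; Lemma~\ref{lem:sketch} constructs the sketches.

\begin{algorithm}[t]
\caption{Unbiased estimation of $\diag(\Sigma)$}\label{alg}
\begin{algorithmic}
\IF{the model is point-to-point, or $\tau\le d$}
\STATE The leader builds a sketch $\widehat R$ of $R$.
\STATE It estimates the average of the vectors $\diag(\Sigma_k)$ and subtracts $\diag(\widehat R)$.
\ELSE
\STATE The leader builds and broadcasts independent sketches of $V$, $V$ and $\Sigma$, with columns $v_j$, $v_j'$ and $v_j''$.
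\STATE Client $k$ computes $Y_{kj}=v_j^\top S_kv_j'+(v_j'')^\top\big(2e_j-G_k(v_j+v_j')\big)$ for each $j$.
\STATE The leader estimates the average of the vectors $Y_k$.
\ENDIF
\STATE The leader sends a randomly rounded copy of the result to the server.
\end{algorithmic}
\end{algorithm}

\section{Statistical Inference in Federated Learning}\label{sec:inf}

A valid interval need not estimate the variance, as random scaling shows. We now prove that this freedom saves no communication when the interval must be short. We begin with a model in which all statements are exact in finite samples.

\subsection{Gaussian Quadratic Losses}

Let
\begin{equation}\label{eq:model}
f_k(x;\xi)=\tfrac12x^\top G_kx-\xi^\top x,\qquad\xi\sim\NM(\theta_k,S_k),\qquad\|\theta_k\|\le r,
\end{equation}
where $r\in(0,\infty]$ and Assumption~\ref{asmp:main} holds. Client $k$ knows $(G_k,S_k)$ and holds $n$ independent observations with mean $\bar\xi_k$. The clients' samples are independent. The case $S_k=G_k$ is linear regression with a fixed design of Gram matrix $G_k$, unit noise variance and client-specific coefficients.

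Here $x^*=VK^{-1}\sum_k\theta_k$, and the pooled estimator $\widehat x=VK^{-1}\sum_k\bar\xi_k$ has law $\NM(x^*,\Sigma/(Kn))$. \textit{We give $\widehat x$ to all parties for free}, so a protocol may use it like the public coins. Let $z$ be the $(1-\alpha/2)$-quantile of $\NM(0,1)$. Call a protocol \textit{$(\alpha,\eps)$-efficient} if the server outputs intervals $I_1,\dots,I_d$ such that, for every instance and every $j$,
\[
\PB(x_j^*\in I_j)\ge1-\alpha
\qquad\text{and}\qquad
\EB|I_j|\le(1+\eps)\cdot2z\sqrt{\Sigma_{jj}/(Kn)}.
\]
Probabilities are over the data and the coins. The intervals need not be centered at $\widehat x$.

\begin{thm}[Cost of confidence intervals]\label{thm:ci}
Fix $\alpha\in(0,1)$. There is $\eps_0=\eps_0(\kappa,\alpha)>0$ such that the following holds in both models, for all $K\ge2$, $d\ge1$, $\zeta\in[0,\kappa]$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] For all $n$ and $r$, some $(\alpha,\eps)$-efficient protocol has cost at most $C\Psi$.
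\item[(ii)] If $nr^2\ge C(Kd/\eps)^5$, every $(\alpha,\eps)$-efficient protocol has cost at least $c\Psi$, even under the promise $S_k=G_k$. In particular, this holds for every $n$ when $r=\infty$.
\end{enumerate}
\end{thm}

Inference can thus cost far more than estimation. Take $K=2$, $\zeta=r=1$ and $\eps=1/d$, and let $n$ be a large fixed power of $d$. Quantized gradient descent~\cite{alistarh} computes $\widehat x$ to any inverse polynomial accuracy with $O(d\log d)$ bits, while the intervals need $\Theta(d^2)$ bits.

\subsection{Local SGD}

The lower bound limits every method that works from a finite-precision training path, including random scaling and batch means.

\begin{cor}\label{cor:path}
Under the conditions of Theorem~\ref{thm:ci}(ii), suppose that $(\alpha,\eps)$-efficient intervals are computed from $T$ rounds, in each of which every client sends and receives $d$ numbers of $p$ bits. If $Tp\le d$, then $\eps\ge c\,\zeta^4/(KTp)$.
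\end{cor}

The upper bound needs neither quadratic losses nor Gaussian noise.

\begin{cor}\label{cor:general}
Let Assumption~\ref{asmp:main} hold and let $\eps\le\eps_0$. Suppose that $a_T(\widehat x_T-x^*)\overset{d}{\to}\NM(0,\Sigma)$ for known $a_T$, and that each client has consistent estimators of its own $G_k$ and $S_k$. Then a protocol run once after training gives the server numbers $H_{T,j}$ with
\[
\liminf_{T\to\infty}\PB\big(a_T|\widehat x_{T,j}-x_j^*|\le H_{T,j}\big)\ge1-\alpha\qquad\text{for all }j.
\]
Its number of bits and $H_{T,j}$ converge in distribution to variables with means at most $C\Psi$ and $(1+\eps)z\sqrt{\Sigma_{jj}}$, respectively.
\end{cor}

The two statistical hypotheses hold for Local SGD under the assumptions that~\cite{llcz} makes for the plug-in interval. The limit law is~\eqref{eq:clt}. Client $k$ can use the average of its sample Hessians and the sample covariance of its gradients at the points $\bar x_{t_m}$. Those assumptions make the gradients Lipschitz in mean square and the Hessians Lipschitz in mean at $x^*$. By~\eqref{eq:clt}, replacing $\bar x_{t_m}$ by $x^*$ changes both statistics by $o_{\PB}(1)$, so the law of large numbers gives consistency.

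\section{Conclusion and Future Work}\label{sec:con}

We have determined the number of bits needed for coordinatewise confidence intervals of nearly oracle length. The answer is sharp in the dimension, the number of clients, the heterogeneity and the excess length, with and without broadcast.

Several questions remain. We have not found the optimal dependence on $\kappa$ or $\alpha$. Our protocols use known bounds $\kappa$ and $\zeta$, and their encoders are not designed to be computationally efficient. They are also interactive, and we do not know whether $\Psi_{\rm pp}$ can be attained with a single upload from each client.

\begin{thebibliography}{99}\small
\bibitem{alistarh} D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. \emph{NeurIPS}, 2021.
\bibitem{arjevani} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
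\bibitem{bekas} C. Bekas, E. Kokiopoulou and Y. Saad. An estimator for the diagonal of a matrix. \emph{Appl. Numer. Math.}, 2007.
\bibitem{bonnerjee} S. Bonnerjee, S. Karmakar and W. B. Wu. Sharp Gaussian approximations for decentralized federated learning. \emph{NeurIPS}, 2025.
\bibitem{brascamp} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.
\bibitem{braverman} M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem{chakrabarti} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.}, 2012.
\bibitem{chen} X. Chen, J. D. Lee, X. T. Tong and Y. Zhang. Statistical inference for model parameters in stochastic gradient descent. \emph{Ann. Statist.}, 2020.
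\bibitem{davies} P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos and D. Alistarh. New bounds for distributed mean estimation and variance reduction. \emph{ICLR}, 2021.
\bibitem{derezinski} M. Derezi\'nski and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. \emph{NeurIPS}, 2019.
\bibitem{duan} R. Duan, Y. Ning and Y. Chen. Heterogeneity-aware and communication-efficient distributed statistical inference. \emph{Biometrika}, 2022.
\bibitem{duchi} J. C. Duchi, M. I. Jordan, M. J. Wainwright and Y. Zhang. Optimality guarantees for distributed statistical estimation. arXiv:1405.0782, 2014.
\bibitem{forsythe} G. E. Forsythe and R. A. Leibler. Matrix inversion by a Monte Carlo method. \emph{Math. Tables Aids Comput.}, 1950.
\bibitem{gopalan} P. Gopalan, R. Meka, P. Raghavendra, M. Singhal and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
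\bibitem{gu} J. Gu and S. X. Chen. Statistical inference for decentralized federated learning. \emph{Ann. Statist.}, 2024.
\bibitem{hadar} U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019.
\bibitem{he} S. He and H. Lam. Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887, 2024.
\bibitem{jordan} M. I. Jordan, J. D. Lee and Y. Yang. Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.}, 2019.
\bibitem{lee} S. Lee, Y. Liao, M. H. Seo and Y. Shin. Fast and robust online inference with stochastic gradient descent via random scaling. \emph{AAAI}, 2022.
\bibitem{levin} I. Levin, M. Shuklin, E. Moulines, P. Mangold and S. Samsonov. Gaussian approximation and multiplier bootstrap for federated linear stochastic approximation. arXiv:2605.19629, 2026.
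\bibitem{llcz} X. Li, J. Liang, X. Chang and Z. Zhang. Statistical estimation and inference via Local SGD in federated learning. arXiv:2109.01326, 2021.
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem{meyer} R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. \emph{SOSA}, 2021.
\bibitem{newey} W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
\bibitem{tan} J. Y. Tan and G. Han. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124, 2026.
\bibitem{vempala} S. S. Vempala, R. Wang and D. P. Woodruff. The communication complexity of optimization. \emph{SODA}, 2020.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
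\bibitem{vidick} T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. \emph{Chicago J. Theoret. Comput. Sci.}, 2012.
\bibitem{woodruff} D. P. Woodruff and Q. Zhang. Distributed statistical estimation of matrix products with applications. \emph{PODS}, 2018.
\end{thebibliography}

\appendix

\section{Proof of the Lower Bound, Theorem~\ref{thm:var}(ii)}

Let $\mathcal M_0$ be the set of inputs with $S_k=G_k$, $\frac12I\preceq G_k\preceq2I$ and $\|G_k-G_l\|\le\zeta$. We prove a Bayesian form of the bound, which implies Theorem~\ref{thm:var}(ii) and is used again for intervals.

\begin{prop}\label{prop:bayes}
Suppose that for every prior on $\mathcal M_0$, some protocol has $\EB|\Pi|\le B$ and $\max_j\EB(\widehat s_j-\Sigma_{jj})^2\le\eps$, where the expectations include the prior. If $\eps\le\eps_0$, then $B\ge c\Psi$.
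\end{prop}

\subsection{Main Proof}

Replacing $\zeta$ by $\zeta/\kappa$ shrinks $\mathcal M_0$ and changes $\Psi$ by a constant factor, so we assume $\zeta\le1$. Put $\FM=\sigma(\Pi,W)$ and $\FM_k=\sigma(\Pi_k,W)$, and let $\mathsf I$ denote mutual information. The three lemmas of this section are proved after the main argument.

\begin{lem}[Posterior structure]\label{lem:post}
Partition the clients into groups. Let the inputs of group $l$ be determined by $X_l$, where the $X_l$ are independent.
\begin{enumerate}
\item[(a)] The $X_l$ are conditionally independent given $\FM$, and $\sum_l\mathsf I(X_l;\FM)\le\EB|\Pi|$.
\item[(b)] In the point-to-point model, $\mathsf I(X_l;\FM_k)\le3\EB|\Pi_k|+1$ for all $k,l$. If group $l$ consists of client $k$ alone, then $X_l$ has the same conditional law given $\FM$ as given $\FM_k$.
\end{enumerate}
\end{lem}

\begin{lem}[Remaining uncertainty]\label{lem:ent}
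Let $X=(a_1,\dots,a_J)\in(\RB^m)^J$ be bounded, with density at most $(11m)^{Jm/2}$. For a $\sigma$-field $\GM$, put $\lambda_j=\det(\Cov(a_j\mid\GM))^{1/m}$. Then
\[
\frac1J\sum_j\EB\log\lambda_j\ge-\log(200m)-\frac{2\,\mathsf I(X;\GM)}{Jm}.
\]
\end{lem}

We also use the AM--GM inequality for positive semidefinite $m\times m$ matrices:
\begin{equation}\label{eq:amgm}
\tr(PP')\ge m(\det P)^{1/m}(\det P')^{1/m}.
\end{equation}
A \textit{balanced partition} into $\ell\le K$ groups is one whose group sizes differ by at most one. The fraction $w_l$ of clients in group $l$ then lies in $[1/(2\ell),2/\ell]$.

\paragraph{Part 1: Diagonal inputs.}
Take a balanced partition into $\ell$ groups. Give group $l$ the matrix $I+\rho\diag(X_l)$, where the $X_l$ are independent and uniform on $[0,1]^d$. This input lies in $\mathcal M_0$ if $\rho=\zeta$, and also if $\rho=\ell=1$.

We have $\Sigma_{jj}=(1+\rho\sum_lw_lX_{lj})^{-1}$. The map $u\mapsto(1+\rho u)^{-1}$ is monotone with slope at least $\rho/4$ in absolute value on $[0,1]$. Lemma~\ref{lem:post}(a) therefore gives
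\[
\eps\ge\frac1d\sum_j\EB\Var(\Sigma_{jj}\mid\FM)\ge\frac{\rho^2}{64\ell}\cdot\frac1{\ell d}\sum_{l,j}\EB\Var(X_{lj}\mid\FM)\ge\frac{c\rho^2}{\ell}e^{-2B/(\ell d)}.
\]
The last step uses Jensen's inequality and Lemma~\ref{lem:ent} with $m=1$. The two choices of $\rho$ yield
\begin{equation}\label{eq:lb1}
B\ge\frac d2\log\frac c\eps,\qquad B\ge\frac{\ell d}2\log\frac{c\zeta^2}{\ell\eps}\quad(1\le\ell\le K).
\end{equation}
The first bound settles the case $\zeta=0$, so assume $\zeta>0$ from now on.

\paragraph{Part 2: Block inputs.}
Fix an integer $1\le m\le d/2$ and put $J=m\lfloor d/(2m)\rfloor$, so that $d/4\le J\le d/2$. Let $\mu$ be the law of a block-diagonal $J\times J$ matrix $A$ with independent $m\times m$ blocks. Each block has i.i.d.\ $\NM(0,1/(16m))$ entries and is conditioned to have norm at most $1$. Write $a_j\in\RB^m$ for the part of row $j$ inside its block. Then $\|a_j\|\le1$, and $\EB a_j=0$ by symmetry.

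Let $\HM(M)$ be the matrix $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$, padded with zeros to size $d\times d$. For $\|M\|\le1/2$ and $j\le J$, the Schur complement formula gives
\begin{equation}\label{eq:schur}
[(I+\HM(M))^{-1}]_{jj}=1+\|M^\top e_j\|^2+Q_j(M),\qquad Q_j(M)=\sum_{i\ge2}[(MM^\top)^i]_{jj}.
\end{equation}

\begin{lem}\label{lem:prior}
\begin{enumerate}
\item[(a)] The law $\mu$ satisfies the density bound of Lemma~\ref{lem:ent}.
\item[(b)] A smooth function $F$ of independent draws from $\mu$ satisfies $\Var F\le\EB\|\nabla F\|_F^2/(16m)$.
\item[(c)] If $\|M\|\le\rho\le1/2$, then $\|\nabla Q_j(M)\|_F\le7\rho^2\|M^\top e_j\|$.
\end{enumerate}
\end{lem}

For random variables $F=(F_j)_{j\le J}$, define
\[
|F|_\GM=\Big(\frac1J\sum_{j\le J}\EB\Var(F_j\mid\GM)\Big)^{1/2}.
\]
This is a seminorm, and it can only decrease when $\GM$ grows. By hypothesis, $|(\Sigma_{jj})_j|_\FM\le\sqrt\eps$. In the next two parts $\rho=t\zeta$, where $t\in(0,1/2]$ is chosen as a function of $B$. The hypothesis permits this because it covers every prior.

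\paragraph{Part 3: The broadcast model.}
Take a balanced partition into $\ell\ge2$ groups. Give group $l$ the matrix $I+\rho\HM(A_l)$, with $A_l\sim\mu$ independent. This input lies in $\mathcal M_0$ because $2\rho\le\zeta\le1$. With $\bar A=\sum_lw_lA_l$, equation~\eqref{eq:schur} reads
\[
\Sigma_{jj}=1+\rho^2\|\bar a_j\|^2+Q_j(\rho\bar A).
\]

Let $a_{lj}^\circ=a_{lj}-\EB[a_{lj}\mid\FM]$ and $P_{lj}=\Cov(a_{lj}\mid\FM)$. The quantity $\|\bar a_j\|^2$ is a sum of functions of single rows $a_{lj}$, with $\FM$-measurable coefficients, plus
\[
2\sum_{l<l'}w_lw_{l'}\langle a_{lj}^\circ,a_{l'j}^\circ\rangle .
\]
Given $\FM$, the groups are independent. So the pair terms are orthogonal to each other and to all functions of single rows, and
\[
\Var(\|\bar a_j\|^2\mid\FM)\ge4\sum_{l<l'}w_l^2w_{l'}^2\tr(P_{lj}P_{l'j}).
\]
Apply~\eqref{eq:amgm}, and then Jensen's inequality jointly over $j$, the pair $(l,l')$ and the randomness. Lemmas~\ref{lem:post}(a) and~\ref{lem:ent} show that the average of $\EB\tr(P_{lj}P_{l'j})$ is at least $m(200m)^{-2}e^{-4B/(\ell Jm)}$. Hence
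\[
\big|(\|\bar a_j\|^2)_j\big|_\FM\ge\frac{c_1}{\ell\sqrt m}\,e^{-2B/(\ell Jm)}.
\]

For the remainder, note that $\EB\|\bar a_j\|^2\le\sum_lw_l^2\le2/\ell$. Lemma~\ref{lem:prior}(b,c) gives
\[
\Var Q_j(\rho\bar A)\le\frac1{16m}\Big(\rho^2\sum_lw_l^2\Big)49\rho^6\,\EB\|\bar a_j\|^2\le\frac{C_1^2\rho^8}{\ell^2m}.
\]
By the triangle inequality for the seminorm,
\[
\sqrt\eps\ge\frac{\rho^2}{\ell\sqrt m}\Big(c_1e^{-2B/(\ell Jm)}-C_1\rho^2\Big).
\]
Choose $t^2=\min\{1/4,c_1/(2C_1)\}\,e^{-2B/(\ell Jm)}$. Then $\eps\ge c\zeta^4\ell^{-2}m^{-1}e^{-8B/(\ell Jm)}$. Since $B\ge0$ and $J\ge d/4$,
\begin{equation}\label{eq:lb2}
B\ge c\,\ell dm\log\frac{c\tau}{\ell^2m}\qquad(2\le\ell\le K,\ 1\le m\le d/2).
\end{equation}

\paragraph{Part 4: The point-to-point model.}
Here half of the clients share one matrix, and each of the others must learn about it over its own link. Let $\ell=\lfloor K/2\rfloor\ge K/3$, and let $A_0,\dots,A_\ell\sim\mu$ be independent. Client $k\le\ell$ gets $I+\rho t\HM(A_k)$. The remaining clients, a fraction $w_0\ge1/2$, all get $I+\rho\HM(A_0)$. This input lies in $\mathcal M_0$.

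Put $\bar A=K^{-1}\sum_{k=1}^\ell A_k$ and $M=\rho(w_0A_0+t\bar A)$, so that $\|\bar A\|\le1/2$ and $\|M\|\le\rho$. By~\eqref{eq:schur},
\[
\Sigma_{jj}=1+\rho^2w_0^2\|a_{0j}\|^2+2\rho^2tw_0\langle a_{0j},\bar a_j\rangle+Q_j',\qquad Q_j'=\rho^2t^2\|\bar a_j\|^2+Q_j(M).
\]
We condition on $\GM=\FM\vee\sigma(A_0)$. By Lemma~\ref{lem:post},
\[
\Var(\langle a_{0j},\bar a_j\rangle\mid\GM)=K^{-2}\sum_{k=1}^\ell a_{0j}^\top P_{kj}a_{0j},\qquad P_{kj}=\Cov(a_{kj}\mid\FM_k).
\]
Because $P_{kj}$ is $\FM_k$-measurable,
\[
\EB[a_{0j}^\top P_{kj}a_{0j}]\ge\EB\tr\big(P_{kj}\Cov(a_{0j}\mid\FM_k)\big).
\]
Apply~\eqref{eq:amgm} and Jensen's inequality as before, and use Lemma~\ref{lem:ent} for both $A_k$ and $A_0$ with the $\sigma$-field $\FM_k$. Since $\sum_{k\le\ell}(3\EB|\Pi_k|+1)\le3B+\ell$, the average of the last display over $k$ and $j$ is at least $m(200m)^{-2}e^{-4(3B+\ell)/(\ell Jm)}$. Hence
\[
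\big|(\langle a_{0j},\bar a_j\rangle)_j\big|_\GM\ge\frac{c_2}{\sqrt{Km}}\,e^{-6B/(\ell Jm)}.
\]

The gradient of $Q_j'$ in $\bar A$ has Frobenius norm at most $\rho^2t^2+7\rho^4t\le8\rho^2t^2$. Lemma~\ref{lem:prior}(b), applied with $A_0$ fixed, gives $\Var(Q_j'\mid A_0)\le4\rho^4t^4/(Km)$. Therefore
\[
\sqrt\eps\ge\frac{\rho^2t}{\sqrt{Km}}\Big(c_2e^{-6B/(\ell Jm)}-2t\Big).
\]
Choose $t=\min\{1/2,c_2/4\}\,e^{-6B/(\ell Jm)}$. Then $\eps\ge c\zeta^4(Km)^{-1}e^{-48B/(\ell Jm)}$, so
\begin{equation}\label{eq:lb3}
B\ge c\,Kdm\log\frac{c\tau}{Km}\qquad(1\le m\le d/2).
\end{equation}

\paragraph{Part 5: Choice of $\ell$ and $m$.}
For an integer $N\ge1$ and a real $u\ge3$,
\begin{equation}\label{eq:opt}
i\log(u/i)\ge\Lambda(N,u)/6\qquad\text{at }i=\min\{N,\lfloor u/3\rfloor\}.
\end{equation}
Indeed, if $u<3N$, then $i\ge u/6$ and $\log(u/i)\ge1$. Otherwise $i=N$ and $(u/N)^2\ge1+u/N$.

For small $\eps_0$, the first bound in~\eqref{eq:lb1} gives $B\ge\frac d4\log(1/\eps)$. This also covers any term of $\Psi$ that is $O(d)$. The second bound and~\eqref{eq:opt} then give $B\ge cd\Lambda(K,\zeta^2/\eps)$. Both conclusions hold in both models. If $d=1$, the third term of $\Psi$ is at most the second. So let $d\ge2$ and $D=\lfloor d/2\rfloor$.

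In the point-to-point model, let $u=c\tau$ be the numerator in~\eqref{eq:lb3}.
\begin{itemize}
\item If $u<3K$, then $\Lambda(Kd,\tau)\le\tau\le C\Lambda(K,\tau)\le C\Lambda(K,\zeta^2/\eps)$, which is already covered.
\item Otherwise,~\eqref{eq:opt} applied to $m$ gives $B\ge cKd\Lambda(D,u/K)\ge cd\Lambda(Kd,\tau)$.
\end{itemize}
In the broadcast model, let $u=c\tau$ be the numerator in~\eqref{eq:lb2}.
\begin{itemize}
\item If $u<12$, the third term is $O(d)$.
\item If $12\le u\le36D$, take $\ell=2$ and apply~\eqref{eq:opt} to $m$. This gives $B\ge cd\Lambda(D,u/4)\ge cd\tau$.
\item If $u>36D$, take $m=D$ and apply~\eqref{eq:opt} to $\ell$, with $\sqrt{u/D}>6$ in place of $u$. The chosen $\ell$ is at least $2$, and $B\ge cdD\Lambda(K,\sqrt{u/D})\ge cd\Lambda(Kd,\sqrt{d\tau})$.
\end{itemize}
Each of the three terms of $\Psi$ is thus at most $CB$, which proves Proposition~\ref{prop:bayes}.\qed

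\subsection{Proof of Lemma~\ref{lem:post}}

Fix $W$ and a leaf $\pi$ that is consistent with the server's rule. The protocol reaches $\pi$ exactly when each client sends the bits that $\pi$ assigns to it. Given the inputs, this has probability $\prod_kq_k(\pi,W,\text{input of }k)$, because private coins are independent. By Bayes' formula, the posterior is a product over groups.

The leaves form a prefix-free code, so the entropy of $\Pi$ given $W$ is at most $\EB|\Pi|\log2$. Since $W$ and the $X_l$ are independent, $\sum_l\mathsf I(X_l;\FM)\le\mathsf I((X_l)_l;\FM)\le\EB|\Pi|$. This proves (a).

In the point-to-point model, $q_k$ depends on $\pi$ only through $\pi_k$. The posterior of the group $\{k\}$ is then $\FM_k$-measurable, so it equals the posterior given $\FM_k$. Finally, $\Pi_k$ has a prefix-free code of length $3|\Pi_k|+1$: write a continuation flag, the direction and the value of each bit, and then a stop flag. This proves (b).\qed

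\subsection{Proof of Lemma~\ref{lem:ent}}

Let $\mathsf h$ denote differential entropy. It is subadditive, and for a given covariance it is largest for a Gaussian. Hence
\[
\frac m2\sum_j\EB\log(2\pi e\lambda_j)\ge\mathsf h(X\mid\GM)=\mathsf h(X)-\mathsf I(X;\GM)\ge-\frac{Jm}2\log(11m)-\mathsf I(X;\GM).
\]
Divide by $Jm/2$ and use $22\pi e<200$.\qed

\subsection{Proof of Lemma~\ref{lem:prior}}

(a) A standard Gaussian $m\times m$ matrix has expected norm at most $2\sqrt m$~\cite[Theorem 7.3.1]{vershynin}. By Markov's inequality, each conditioning event has probability at least $1/2$. So the density is at most $2^{J/m}(8m/\pi)^{Jm/2}\le(32m/\pi)^{Jm/2}$, and $32/\pi<11$.

(b) By the Brascamp--Lieb inequality~\cite{brascamp}, the law $\NM(0,s^2I)$ conditioned on a convex body satisfies $\Var F\le s^2\EB\|\nabla F\|^2$. A product of copies of $\mu$ is such a law, with $s^2=1/(16m)$.

(c) The derivative of $e_j^\top(MM^\top)^ie_j$ in a direction $E$ has $2i$ terms. In each of them, the first factor $M$ or the last factor $M^\top$ is left unchanged. So each term is at most $\|M^\top e_j\|\rho^{2i-2}\|E\|_F$ in absolute value. Finally, $\sum_{i\ge2}2i\rho^{2i-2}\le\frac{56}9\rho^2$.\qed

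\section{Proof of the Upper Bound, Theorem~\ref{thm:var}(i)}

\subsection{Main Proof}

The inputs are now fixed, and expectations are over the coins. It suffices to reach variance $C\eps$, since replacing $\eps$ by $\eps/C$ changes $\Psi$ by a constant factor. Relaying through the server at most doubles the cost. All random choices of clients and of iteration counts use public coins.

By Assumption~\ref{asmp:main}, any two of $V,V_1,\dots,V_K$ are within $C\zeta$ of each other in norm. The same is true of $\Sigma,\Sigma_1,\dots,\Sigma_K$. We use three lemmas, which are proved below.

\begin{lem}[Rounding with side information; cf.~\cite{davies}]\label{lem:round}
A sender holds $a\in\RB^D$ and knows a number $\Delta$ such that every receiver holds a vector within distance $\Delta$ of $a$. Let $h>0$ be a public mesh. A self-delimiting message of at most $CD\log(2+\Delta/(h\sqrt D))$ bits lets all receivers recover the same vector $\widehat a$, with
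\[
\EB\widehat a=a,\qquad\Cov(\widehat a)\preceq\tfrac14h^2I,\qquad\|\widehat a-a\|\le h\sqrt D.
\]
\end{lem}

Call $\widehat M$ a \textit{sketch of $M$ with accuracy $\gamma$} if $\EB\widehat M=M$ and $\Cov(\widehat Me_j)\preceq\gamma I$ for all $j$.

\begin{lem}[Sketches]\label{lem:sketch}
Let $\zeta>0$ and $u\ge1$. With $Cd\Lambda(Kd,u)$ expected point-to-point bits, the leader can obtain sketches of $V$ and $\Sigma$ with accuracy $C\zeta^2/u$, and a sketch of $R$ with accuracy $C\zeta^4/u$.
\end{lem}

\begin{lem}[Averages]\label{lem:avg}
Let $\zeta>0$. Suppose that client $k$ holds a random $Y_k\in\RB^d$ with $|Y_{kj}-Y_{1j}|\le\zeta b_j$, where $b$ is known to all clients and $\EB b_j^2\le C$. With $Cd[1+\Lambda(K,\zeta^2/\eps)]$ expected point-to-point bits, the leader can obtain a conditionally unbiased estimate of $K^{-1}\sum_kY_k$ with mean squared error at most $C\eps$ in each coordinate.
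\end{lem}

\paragraph{Part 1: Delivery to the server.}
Suppose that the leader has an unbiased estimate of $\diag(\Sigma)$ with variance at most $C\eps$ in each coordinate. Its expected norm is at most $C\sqrt d$. The leader sends it by Lemma~\ref{lem:round}, with mesh $\sqrt\eps$ and side information $0$. This keeps it unbiased and adds variance at most $\eps/4$. By Jensen's inequality, it costs at most $Cd\log(1/\eps)$ bits. If $\zeta=0$, the leader knows $\Sigma$ and we are done. So let $\zeta>0$.

\paragraph{Part 2: The point-to-point model.}
Apply Lemma~\ref{lem:avg} to $Y_k=\diag(\Sigma_k)$, with constant $b_j$. Apply Lemma~\ref{lem:sketch} with $u=\max\{1,\tau\}$, and subtract $\diag(\widehat R)$. By~\eqref{eq:R}, the result is unbiased for $\diag(\Sigma)$. Its variance is at most $C\eps+C\zeta^4/u\le C\eps$ in each coordinate, and the total cost is at most $C\Psi_{\rm pp}$. This also settles the broadcast model for $\tau\le d$, where $\Psi_{\rm bc}=\Psi_{\rm pp}$.

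\paragraph{Part 3: The broadcast model for $\tau>d$.}
Put $u=\sqrt{d\tau}>d$. The leader runs Lemma~\ref{lem:sketch} three times to get independent sketches of $V$, $V$ and $\Sigma$. It broadcasts each of them by Lemma~\ref{lem:round}, with $D=d^2$ and mesh $\zeta/\sqrt u$.

For a sketch $\widehat V$, client $k$ uses $V_k$ as side information, and the leader takes $\Delta=\|\widehat V-V_1\|_F+C\zeta\sqrt d$. Since $\EB\|\widehat V-V\|_F^2\le Cd^2\zeta^2/u\le Cd\zeta^2$, we have $\EB\Delta\le C\zeta\sqrt d$. The expected cost of the broadcast is therefore at most
\[
Cd^2\log\big(2+C\sqrt{u/d}\big)\le Cd\Lambda(d,u)\le Cd\Lambda(Kd,u).
\]
The sketch of $\Sigma$ is sent in the same way, with side information $\Sigma_k$. After rounding, the three sketches are still independent, and they have accuracy $\gamma=C\zeta^2/u$.

Fix $j$ and write their $j$-th columns as
\[
v_j=Ve_j+\delta,\qquad v_j'=Ve_j+\delta',\qquad v_j''=\Sigma e_j+\delta''.
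\]
Let $Y_{kj}$ be as in Algorithm~\ref{alg}. Using $GV=I$ and $\Sigma G=V\bar S$, we get
\begin{align*}
\frac1K\sum_kY_{kj}&=(Ve_j+\delta)^\top\bar S(Ve_j+\delta')-(\Sigma e_j+\delta'')^\top G(\delta+\delta')\\
&=\Sigma_{jj}+\delta^\top\bar S\delta'-(\delta'')^\top G(\delta+\delta').
\end{align*}
The terms that are linear in the errors have cancelled. Each of the three remaining bilinear terms has mean zero by independence. Each has second moment at most $\kappa^2d\gamma^2=Cd\zeta^4/u^2=C\eps$; for example,
\[
\EB(\delta^\top\bar S\delta')^2=\tr\big(\Cov(\delta)\bar S\Cov(\delta')\bar S\big)\le\gamma^2\tr(\bar S^2).
\]

Finally, $|Y_{kj}-Y_{1j}|\le\zeta b_j$ with $b_j=\|v_j\|\|v_j'\|+\|v_j''\|(\|v_j\|+\|v_j'\|)$, which all clients know. Each column has expected squared norm at most $C+d\gamma\le C$, so $\EB b_j^2\le C$ by independence. Lemma~\ref{lem:avg} now gives the required estimate, and the total cost is at most $C\Psi_{\rm bc}$.\qed

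\subsection{Proof of Lemma~\ref{lem:round}}

Round the coordinates of $a$ independently and without bias to neighboring multiples of $h$. The result $\widehat a$ has the three stated properties.

Put $L=\lceil\Delta/(h\sqrt D)\rceil+1$. Color $\mathbb Z^D$ so that distinct points at distance at most $2L\sqrt D$ get different colors. A ball of this radius contains at most $(\sqrt{2\pi e}\,(2L+\frac12))^D$ lattice points, because their unit cubes lie in a ball of radius $(2L+\frac12)\sqrt D$. A greedy coloring needs no more colors than that.

The sender transmits $L$ in a prefix-free code, followed by the color of $\widehat a/h$. A receiver holding $b$ finds $\widehat a/h$ as the only point of that color within $L\sqrt D$ of $b/h$.\qed

\subsection{Proof of Lemma~\ref{lem:sketch}}

For a random vector $y$, let $\|y\|_*=\|\EB yy^\top\|^{1/2}$; this is a norm. Say that a matrix $M$ \textit{has size $a$} if there is a point-to-point routine, of expected cost at most $Cd$, that turns a vector $y$ held by the leader into a vector $y'$ held by the leader with
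\[
\EB[y'\mid y]=My\qquad\text{and}\qquad\|y'\|_*\le a\|y\|_*.
\]
This must hold for every random $y$ that is independent of the routine's coins. Each call uses fresh coins.

A matrix known to the leader has size equal to its norm. Sizes add under sums and multiply under products. If $M_1,\dots,M_K$ have size $a$, so does their average, by running the routine for one uniformly chosen index. Apart from Step~2, where we count the calls, we combine only a bounded number of routines. So the cost stays $Cd$.

\paragraph{Step 1: A client's matrix.}
Suppose that a client knows $M$, the leader knows $\widetilde M$, and $E=M-\widetilde M$ has norm at most a public $a>0$. We claim that $E$ has size $(1+h)a$, where $h=\kappa^{-2}$.

The leader sends $\sqrt d\,y/\|y\|$ by Lemma~\ref{lem:round}, with mesh $h$ and side information $0$. If $y=0$, it uses any unit vector in place of $y/\|y\|$. The rounded vector $g$ has norm at most $2\sqrt d$. The client returns $Mg$ with mesh $ah$, and the leader decodes with side information $\widetilde Mg$ and $\Delta=2a\sqrt d$. Both messages have at most $Cd$ bits.

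The leader outputs $y'=\|y\|d^{-1/2}(\widehat{Mg}-\widetilde Mg)$. Then $\EB[y'\mid y]=Ey$ and
\[
\EB[y'y'^\top\mid y]\preceq Eyy^\top E^\top+\frac{a^2h^2\|y\|^2}{2d}I.
\]
Since $\EB\|y\|^2\le d\|y\|_*^2$, the claim follows.

\paragraph{Step 2: The inverse.}
Each $I-G_k/\kappa$ has norm at most $1-\kappa^{-2}$. By Step~1 with $\widetilde M=0$, their average $P=I-G/\kappa$ has size $q=1-\kappa^{-4}$. Moreover $V=\kappa^{-1}\sum_{i\ge0}P^i$.

Draw $i\ge0$ with probability $(1-q)q^i$, apply the routine for $P$ exactly $i$ times, and divide by $\kappa(1-q)q^i$. The output has conditional mean $Vy$. For each value of $i$, its $\|\cdot\|_*$-norm is at most $\kappa^3\|y\|_*$. The expected number of calls is at most $\kappa^4$. So $V$ has size $\kappa^3$.

\paragraph{Step 3: Reference matrices.}
Put $\eta=\min\{1,\sqrt{Kd/u}\}$. We give the leader symmetric matrices $\widetilde G_k,\widetilde S_k$ with eigenvalues in $[\kappa^{-1},\kappa]$ that lie within $\eta\zeta$ of $G_k,S_k$. If $\eta=1$, it takes $G_1$ and $S_1$ at no cost.

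If $\eta<1$, fix a maximal $\eta\zeta$-separated set, in operator norm, of symmetric matrices with eigenvalues in $[\kappa^{-1},\kappa]$. By comparing volumes, a ball of radius $4\zeta$ contains at most $(1+8/\eta)^{d^2}$ of its points. Color the set with that many colors so that distinct points within $4\zeta$ get different colors. Client $k$ sends the colors of the points nearest to $G_k$ and $S_k$. These points are within $2\zeta$ of $G_1$ and $S_1$, respectively, so the leader can identify them. This step is deterministic and costs at most $CKd^2\log(1+8/\eta)\le Cd\Lambda(Kd,u)$ bits.

A tilde will denote the value of an expression at the reference matrices. The leader knows all such values. By Step~1, $X-\widetilde X$ has size $C\eta\zeta$ for $X=G_k,S_k,V_k$. Averaging extends this to $X=G,\bar S$. It also holds for $X=V$, by Step~2 and the identity $V-\widetilde V=\widetilde V(\widetilde G-G)V$. Telescoping the product $\Sigma=V\bar SV$ shows that $\Sigma-\widetilde\Sigma$ has size $C\eta\zeta$ too.

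\paragraph{Step 4: The residual is of second order.}
Put $E_k=G_k-G$, $F_k=S_k-\bar S$ and $D_k=V_k-V$. We have $D_k=-VE_kV-VE_kD_k$ and $\sum_kE_k=0$, so $\sum_kD_k=-\sum_kVE_kD_k$. Expanding $\Sigma_k=(V+D_k)S_k(V+D_k)$ now gives
\[
R=\frac1K\sum_k\Big(D_kF_kV+VF_kD_k+D_kS_kD_k-VE_kD_k\bar SV-V\bar SVE_kD_k\Big).
\]
Give the factors $E_k,F_k,D_k$ the scale $\zeta$, and all other factors the scale $1$. Every product contains exactly two factors of scale $\zeta$.

For a factor $X$ of scale $a$, Step~3 shows that $\|\widetilde X\|\le Ca$ and that $X-\widetilde X$ has size $C\eta a$. In particular, $X$ has size $Ca$. Telescoping each product shows that $R-\widetilde R$ has size $C\eta\zeta^2$.

\paragraph{Step 5: Random probes.}
Let $M$ be $V$, $\Sigma$ or $R$, and let $a$ be the size just found for $M-\widetilde M$. Put $N=\lceil\min\{u,Kd\}\rceil$. The leader draws independent uniform vectors $y_1,\dots,y_N\in\{-1,1\}^d$, applies the routine for $M-\widetilde M$ to each, and forms
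\[
\widehat M=\widetilde M+\frac1N\sum_{i=1}^Ny_i'y_i^\top.
\]
This is unbiased because $\EB y_iy_i^\top=I$. Since $y_{ij}^2=1$,
\[
\Cov(\widehat Me_j)\preceq N^{-1}\EB y_1'y_1'^\top\preceq(a^2/N)I.
\]
Finally, $\eta^2/N\le1/u$, which gives the stated accuracies. The probes cost $CdN\le Cd\Lambda(Kd,u)$ bits.\qed

\subsection{Proof of Lemma~\ref{lem:avg}}

A client sends $Y_k$ by Lemma~\ref{lem:round}, with $\Delta=\zeta\|b\|$ and side information $Y_1$. By Jensen's inequality, at mesh $h$ this costs at most $Cd\log(2+\zeta/h)$ expected bits. Put $u=\max\{1,\zeta^2/\eps\}$.

If $u\le K$, sample $\lceil u\rceil$ clients uniformly with replacement, use $h=\zeta$, and average their messages. The mean squared error is at most $\zeta^2(\EB b_j^2+1/4)/u\le C\eps$, and the cost is at most $Cdu\le Cd\Lambda(K,u)$.

If $u>K$, use all clients with $h=\sqrt{K\eps}$. The mean squared error is at most $h^2/(4K)=\eps/4$, and the cost is at most $CKd\log(2+\sqrt{u/K})\le Cd\Lambda(K,u)$.\qed

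\section{Proofs for Confidence Intervals}

Let $\psi(t)=\PB(|\NM(0,1)|\le t)$ for $t\ge0$. Then $\psi(z)=1-\alpha$, and $-1\le\psi''(t)<0$ for $t>0$.

\subsection{Proof of Theorem~\ref{thm:ci}(i)}

Since $\Sigma_{jj}\ge\kappa^{-3}$, Theorem~\ref{thm:var}(i) gives, at cost $C\Psi$, estimates for which $X=\widehat s_j/\Sigma_{jj}$ has mean $1$ and variance at most $\gamma=c_0\eps$. Here $c_0\le1$ is a small constant chosen below.

Let $U=\sqrt{\max\{X,0\}}$. Then $|U-1|\le|X-1|$, so $\EB(U-1)^2\le\gamma$. Also $X\le U^2\le X+(X-1)^2/4$. The identity $2U=U^2+1-(U-1)^2$ therefore gives
\[
1-\gamma/2\le\EB U\le1+\gamma/8.
\]
Put $z'=(1+\eps/2)z$ and $H_j=z'\sqrt{\max\{\widehat s_j,0\}}$. By Taylor's formula at $z'$,
\[
\EB\psi(z'U)\ge\psi(z')-C\gamma\ge\psi(z)+c\eps-Cc_0\eps .
\]
For small $c_0$ we obtain
\begin{equation}\label{eq:H}
\EB\psi\big(H_j/\sqrt{\Sigma_{jj}}\big)\ge1-\alpha,\qquad\EB H_j\le(1+\eps)z\sqrt{\Sigma_{jj}}.
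\end{equation}
The variable $H_j$ does not depend on the observations. So the intervals $\widehat x_j\pm H_j/\sqrt{Kn}$ are $(\alpha,\eps)$-efficient.\qed

\subsection{Proof of Theorem~\ref{thm:ci}(ii)}

Take an $(\alpha,\eps)$-efficient protocol of cost $B$, with $\eps\le1/4$, and any prior for $\mathbf G=(G_k)_k$ on $\mathcal M_0$. We build a protocol for $\diag(\Sigma)$, in the same model, with average cost at most $2B$ and average squared error at most $C\eps$ in each coordinate. Proposition~\ref{prop:bayes} then gives $B\ge c\Psi$.

\paragraph{Part 1: The free estimator as a public coin.}
For $\omega=(x,g_1,\dots,g_{K-1})\in\RB^{Kd}$, put $g_K=-\sum_{k<K}g_k$ and $\Phi\omega=(G_kx+g_k)_{k\le K}$. The map $\Phi$ is a linear bijection. The first block of $\Phi^{-1}\theta$ is $x^*$, and the first block of $\Phi^{-1}\bar\xi$ is $\widehat x$.

Let $\chi=\Phi^{-1}(\bar\xi-\theta)$. Given $\mathbf G$, it is a centered Gaussian vector whose coordinates have variance at most $C/n$. Its first block has covariance $\Sigma/(Kn)$. Given $\mathbf G$, it is also independent of the centered observations $\xi_{ki}-\bar\xi_k$. Choose $b=C\sqrt{Kd/(n\eps)}$. By Chebyshev's inequality, the event $\mathcal E=\{\|\chi\|_\infty\le b\}$ has probability at least $1-\eps$ given $\mathbf G$. Put $a=Kdb/\eps$.

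We compare two joint laws. In both, $\mathbf G$, $\chi$, the centered observations and the coins are distributed as above, and $\Phi^{-1}\bar\xi=\Phi^{-1}\theta+\chi$.
\begin{itemize}
\item Under $\PB$, the vector $\Phi^{-1}\theta$ is uniform on $[-a-b,a+b]^{Kd}$ and independent of those variables.
\item Under $\QB$, the vector $\omega=\Phi^{-1}\bar\xi$ is uniform on $[-a,a]^{Kd}$ and independent of those variables.
\end{itemize}
Under $\PB$ we have
\[
\|\theta_k\|^2\le(K+2)^2d(a+b)^2\le CK^5d^4/(n\eps^3)\le r^2.
\]
So $\PB$ is a mixture of instances of~\eqref{eq:model}, and the guarantees of the protocol hold under $\PB$.

The clients can simulate the data under $\QB$ from their matrices alone. They draw $\omega$ from the public coins. Client $k$ sets $\bar\xi_k=G_kx+g_k$ and draws its centered observations privately. Everyone knows $\widehat x=x$. The new protocol runs the given one on these data and outputs
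\[
\widehat s_j=\min\{Kn|I_j|^2/(4z^2),\,2\}.
\]

\paragraph{Part 2: Change of measure.}
On $\mathcal E$, the conditional density of $\omega$ under $\QB$ is at most $(1+b/a)^{Kd}\le e^\eps$ times its conditional density under $\PB$. Therefore
\begin{equation}\label{eq:miss}
\QB(x_j^*\notin I_j)\le\eps+e^\eps\alpha\le\alpha+3\eps.
\end{equation}
Under $\QB$ and given $\mathbf G$, the vector $\chi$ is independent of the data and the coins. So any nonnegative function $Y$ of $\mathbf G$, the data and the coins satisfies
\[
(1-\eps)\EB_\QB Y\le\EB_\QB[Y1_{\mathcal E}]\le e^\eps\EB_\PB Y.
\]
Let $U_j=|I_j|/(2z\sqrt{\Sigma_{jj}/(Kn)})$. Since $e^\eps/(1-\eps)\le1+3\eps$, we get
\begin{equation}\label{eq:len}
\EB_\QB|\Pi|\le2B,\qquad\EB_\QB U_j\le1+5\eps.
\end{equation}

\paragraph{Part 3: The length reveals the variance.}
Under $\QB$, given $\mathbf G$, the data and the coins, $x_j^*$ has law $\NM(\widehat x_j,\Sigma_{jj}/(Kn))$. Among intervals of a given length, the centered one has the largest probability under this law. So~\eqref{eq:miss} gives $\EB_\QB\psi(zU_j)\ge\psi(z)-3\eps$.

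The function $u\mapsto\psi(z)+z\psi'(z)(u-1)-\psi(zu)$ is convex and nonnegative on $[0,\infty)$. It vanishes only at $u=1$, where its second derivative is positive. Hence it is at least $c\min\{(u-1)^2,1\}$. Taking expectations and using~\eqref{eq:len},
\[
c\,\EB_\QB\min\{(U_j-1)^2,1\}\le3\eps+5z\psi'(z)\eps.
\]
Finally, $\widehat s_j=\min\{U_j^2\Sigma_{jj},2\}$ and $\Sigma_{jj}\in[1/2,2]$. So $|\widehat s_j-\Sigma_{jj}|\le6\min\{|U_j-1|,1\}$, and $\EB_\QB(\widehat s_j-\Sigma_{jj})^2\le C\eps$.\qed

\subsection{Proof of Corollary~\ref{cor:path}}

The procedure is a point-to-point protocol of cost at most $2KTdp$. Theorem~\ref{thm:ci}(ii) gives $\log(1+\tau/(Kd))\le CTp/d$. Since $Tp\le d$, this implies $\tau\le CKTp$.\qed

\subsection{Proof of Corollary~\ref{cor:general}}

The protocol is discontinuous in its inputs, so we first make those inputs asymptotically independent of the data. Using public coins, shift a fine grid uniformly at random. Every client rounds the upper-triangular entries of its estimators to the nearest grid point and extends them symmetrically.

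Let $(G_k',S_k')$ be the same rounding of the true matrices, and let $\Sigma'$ be the corresponding sandwich matrix. Almost surely, no true entry lies on a cell boundary. By consistency, the rounded estimators equal $(G_k',S_k')$ with probability tending to one.

Choose the mesh small enough in terms of $d,\kappa,\zeta$ and $\eps$. Then the pairs $(G_k',S_k')$ satisfy Assumption~\ref{asmp:main} with constants $(2\kappa,2\zeta)$; for $\zeta=0$ this uses the common grid. Moreover, $\sqrt{\Sigma_{jj}'}$ is within a factor $1+\eps/8$ of $\sqrt{\Sigma_{jj}}$.

Run the protocol behind~\eqref{eq:H} on the rounded estimators, with parameters $(2\kappa,2\zeta,\eps/8)$. Use a default value whenever decoding fails, and multiply the output by $1+\eps/8$. With probability tending to one, this run coincides with the run on $(G_k',S_k')$ with the same coins. That run is independent of the data and has expected cost at most $C\Psi$. Its output $H_j$ satisfies~\eqref{eq:H} for the true $\Sigma$, because $(1+\eps/8)^3\le1+\eps$. By independence and the assumed limit law, the coverage probability converges to $\EB\psi(H_j/\sqrt{\Sigma_{jj}})\ge1-\alpha$.\qed

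\end{document}
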